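\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sv}{sv}

\title{A short convergence proof for the CJ-FEAST GSVDsolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The CJ-FEAST GSVDsolver of Jia and Zhang computes the generalized singular
value decomposition (GSVD) components of a regular matrix pair $(A,B)$
that belong to a prescribed interval. We give a short, self-contained proof
of its two convergence theorems under their original hypotheses: exact
arithmetic, a gap after the $p$ dominant eigenvalues of the approximate
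spectral projector, and a $p$-dimensional initial subspace that is not
deficient in the dominant eigenspace. The error of a Ritz value is
controlled by two lower bounds, one from $A$ and one from $B$, each read
off from a single matrix identity. No eigenvalue perturbation expansion or
result from Rayleigh--Ritz theory is invoked. The chordal error bound
$6\epsilon^2+2\epsilon^4$, where $\epsilon$ is the distance between the
right searching subspace and the dominant eigenspace, improves to
$\sqrt2\,\epsilon^2$, and the constant $\sqrt2$ is optimal. We also prove
the accuracy estimate for the approximate spectral projector without a case
analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized singular value decomposition (GSVD), due to Van Loan
\cite{VL} and Paige and Saunders \cite{PS}, diagonalizes two matrices with
the same number of columns simultaneously. Let $A\in\mathbb R^{m_1\times n}$
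and $B\in\mathbb R^{m_2\times n}$ form a \emph{regular} pair, which means
that $H=A^TA+B^TB$ is positive definite. Then there is a nonsingular
$X=[x_1,\dots,x_n]$ such that
\begin{equation}\label{gsvd}
 X^TA^TAX=C^2,\qquad X^TB^TBX=D^2,\qquad C^2+D^2=I,
\end{equation}
where $C=\diag(c_1,\dots,c_n)$ and $D=\diag(s_1,\dots,s_n)$ are nonnegative.
The generalized singular values are $\sigma_i=c_i/s_i\in[0,\infty]$, and the
$x_i$ are the right generalized singular vectors. The left ones are
$u_i=Ax_i/c_i$ and $v_i=Bx_i/s_i$, defined when the denominators are
nonzero. Given $0<c_{\min}<c_{\max}<1$, the problem is to find the $n_{gv}$
components $(c_i,s_i,u_i,v_i,x_i)$ with $c_i\in[c_{\min},c_{\max}]$.

Jia and Zhang \cite{JZ} solve this problem by a variant of the FEAST
eigensolver \cite{Pol}. They approximate the relevant spectral projector by
a Chebyshev--Jackson (CJ) series, apply subspace iteration to it, and extract
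Ritz approximations as in Huang and Jia \cite{HJ}. Their main result is the
convergence of this solver, stated in \cite[Theorems 4.1 and 4.2]{JZ}. The
proof for the Ritz values expands a projected matrix around a diagonal one,
bounds four error terms, and applies Weyl's theorem. The proof for the Ritz
vectors quotes two results of Saad
\cite[Theorem 4.6 and Proposition 4.5]{Saad}. The accuracy of the projector
\cite[Theorem 3.1]{JZ} is deduced from three theorems in the authors' SVD
paper \cite[Theorems 3.1--3.3]{JZsvd}.

Much of this analysis has a classical background. Representing the iterated
subspace as a graph over the dominant eigenspace is standard
\cite{Par,Saad}. For a Hermitian matrix, the errors of the Ritz values are
known to be at most the spectral spread times the squared sine of the largest
angle to an invariant subspace of the same dimension; see Argentati et al.\
\cite{AKPP} and the majorization theorem of Knyazev and Argentati
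\cite[Theorem 2.1]{KA}. Quoting this result would already reduce the chordal
bound of \cite{JZ} to $2\epsilon^2$. The closest relatives of our Ritz value
argument are the relative bounds for extreme eigenvalues in
\cite[(2.6) and (2.11)]{KA}, which belong to a line of work going back to
Knyazev's monograph \cite{Kny}.

Recent analyses continue to rely on quoted projection theory. Li et al.\
\cite{LSXZ} study a filtered subspace iteration by combining the graph
representation with Saad's two results. Fang and Jia \cite{FJ} treat a
class of GSVD projection methods through the theory of Jia and Stewart, and
take the bounds for the left Ritz vectors from \cite{JZ}.

In this paper we prove the convergence theorems directly. Let $G$ hold the
coordinates of the $p$ right Ritz vectors in the basis $X$, and write the
graph basis of the same subspace as $GL$. Then
\[
 [\,I\ \ 0\,]\,(CG)\,L=\diag(c_1,\dots,c_p).
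\]
The singular values of $CG$ are the approximations $\hat c_i$, so
$c_i\le\|L\|\hat c_i$. For the same reason $s_i\le\|L\|\hat s_i$. Since
$(c_i,s_i)$ and $(\hat c_i,\hat s_i)$ lie on the unit circle, these two
one-sided inequalities force them to be close. This replaces the expansion
and Weyl's theorem, and no majorization is needed. The bound for a right Ritz
vector comes from testing the Galerkin condition against one column of $GL$,
and the remaining bounds come from one column of $G$.

Several ideas are borrowed. Bounding singular values through multiplicative
factors is the usual device of relative perturbation theory \cite{EI}. The
bound for the right Ritz vectors is Saad's, and our derivation is a
rearrangement of his argument. For the projector we keep the fourth-moment
estimate of \cite{JZsvd}, and remove its case distinctions by the
symmetrization familiar from Fourier series. Our contribution is the short
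route to the whole result, together with the optimal chordal constant. The
trace estimates of \cite{JZ}, which serve to choose $p$, are not discussed.

Section~\ref{sec:pre} contains the preliminaries and the projection method.
Section~\ref{sec:proj} treats the approximate spectral projector, and
Section~\ref{sec:conv} proves the convergence theorems.
Section~\ref{sec:end} concludes. The three theorems carry the same numbers
as their counterparts in \cite{JZ}.

\section{Preliminaries and the projection method}\label{sec:pre}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the 2-norm, $e_i$ for the $i$th coordinate vector of
the appropriate length, and $\sv_j(Z)$ for the $j$th largest singular value
of $Z$. Apart from \eqref{gsvd}, the only matrix theorem we use is the
following immediate consequence of the min-max principle
\cite[Theorem 3.3.16]{HJo}:
\begin{equation}\label{prod}
 \sv_j(Z_1ZZ_2)\le\|Z_1\|\,\sv_j(Z)\,\|Z_2\|.
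\end{equation}

By \eqref{gsvd}, $X^{-1}=X^TH$. Thus the angle $\angle(y,z)_H$ in the inner
product $y^THz$ is the ordinary angle between $X^{-1}y$ and $X^{-1}z$. Also,
\[
 S:=H^{-1}(A^TA-B^TB)=X(2C^2-I)X^{-1}.
\]

For nonnegative pairs with $c^2+s^2=\hat c^2+\hat s^2=1$, put $\sigma=c/s$
and $\hat\sigma=\hat c/\hat s$. The chordal distance between $\hat\sigma^2$
and $\sigma^2$ is
\begin{equation}\label{chi}
 \chi(\hat\sigma^2,\sigma^2)
 =\frac{|\hat\sigma^2-\sigma^2|}{\sqrt{1+\hat\sigma^4}\sqrt{1+\sigma^4}}
 =\frac{|\hat c^2-c^2|}{\sqrt{\hat c^4+\hat s^4}\sqrt{c^4+s^4}},
\end{equation}
where the last expression also covers infinite values.

\begin{lemma}\label{lem}
If $t\ge0$, $\hat c^2\ge(1-t)c^2$ and $\hat s^2\ge(1-t)s^2$, then
$|\hat c^2-c^2|\le t$ and $\chi(\hat\sigma^2,\sigma^2)\le\sqrt2\,t$.
\end{lemma}

\begin{proof}
We have $c^2-\hat c^2\le tc^2$ and $\hat c^2-c^2=s^2-\hat s^2\le ts^2$. Hence
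$|\hat c^2-c^2|\le t\sqrt{c^4+s^4}\le t$. Now use \eqref{chi} and
$\hat c^4+\hat s^4\ge\frac12$.
\end{proof}

\subsection{The projection method}

Given a right searching subspace $\mathcal X$ of dimension $p$, the solver
takes $A\mathcal X$ and $B\mathcal X$ as left subspaces and computes the GSVD
of the projected pair. This yields a basis
$\hat X=[\hat x_1,\dots,\hat x_p]$ of $\mathcal X$ with
\begin{equation}\label{ritz}
 \hat X^TA^TA\hat X=\hat C^2,\qquad \hat X^TB^TB\hat X=\hat D^2,\qquad
 \hat C^2+\hat D^2=I,
\end{equation}
where $\hat C=\diag(\hat c_i)$ and $\hat D=\diag(\hat s_i)$ are nonnegative.
The Ritz values are $\hat\sigma_i=\hat c_i/\hat s_i$, the right Ritz vectors
are the $\hat x_i$, and the left ones are $\hat u_i=A\hat x_i/\hat c_i$ and
$\hat v_i=B\hat x_i/\hat s_i$ when the denominators are nonzero. In terms of
the $n\times p$ coordinate matrix $G=(g_{ji})=X^{-1}\hat X$, relations
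\eqref{ritz} say that
\begin{equation}\label{G}
 G^TG=I,\qquad (CG)^T(CG)=\hat C^2,\qquad (DG)^T(DG)=\hat D^2.
\end{equation}

\section{The approximate spectral projector}\label{sec:proj}

Set $\theta_i=\arccos(2c_i^2-1)$, $\alpha=\arccos(2c_{\min}^2-1)$ and
$\beta=\arccos(2c_{\max}^2-1)$. Let $g$ be the even $2\pi$-periodic function
that equals $1$ on $(\beta,\alpha)$, $\frac12$ at $\alpha$ and $\beta$, and
$0$ on the rest of $[0,\pi]$. Write its Fourier series as
$\sum_{j\ge0}\eta_j\cos j\theta$. The spectral projector is
$P_S=X\diag(g(\theta_i))X^{-1}$.

For a degree $d\ge1$, put $N=d+2$ and $\omega=\pi/N$. The Jackson factors
\cite{Riv} are
\begin{equation}\label{rho}
 \rho_j=\frac{(N-j)\cos j\omega+\cot\omega\,\sin j\omega}{N}
       =\frac2N\sum_{l=0}^{N-j}\sin l\omega\,\sin(l+j)\omega,
 \qquad 0\le j\le N.
\end{equation}
The second equality follows by summing
$2\sin l\omega\sin(l+j)\omega=\cos j\omega-\cos(2l+j)\omega$ over $l$. With
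the Chebyshev polynomials $T_j$, the approximate spectral projector is
\[
 P=\sum_{j=0}^d\rho_j\eta_jT_j(S)=X\Gamma X^{-1},\qquad
 \Gamma=\diag(\gamma_i),\qquad
 \gamma_i=\sum_{j=0}^d\rho_j\eta_j\cos j\theta_i .
\]
From now on the GSVD components are labeled so that
$\gamma_1\ge\dots\ge\gamma_n$.

\begin{theorem}\label{thm:proj}
Let $\Delta_{\min}$ be the smallest positive distance between one of the
$\theta_i$ and one of the jumps $\pm\alpha,\pm\beta\pmod{2\pi}$ of $g$, and
let $\kappa$ be the condition number of $[A^T,B^T]^T$. Then all the
$\gamma_i$ lie in $[0,1]$, and
\begin{equation}\label{acc}
 \max_i|\gamma_i-g(\theta_i)|\le\frac{\pi^6}{2(d+2)^3\Delta_{\min}^4},\qquad
 \|P_S-P\|\le\frac{\pi^6\kappa}{2(d+2)^3\Delta_{\min}^4}.
\end{equation}
Suppose further that $r$ of the $c_i$ lie in $(c_{\min},c_{\max})$ and that
\begin{equation}\label{deg}
 d>\sqrt[3]{2}\,\pi^2\Delta_{\min}^{-4/3}-2.
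\end{equation}
Then these are $c_1,\dots,c_r$, those equal to $c_{\min}$ or $c_{\max}$ are
$c_{r+1},\dots,c_{n_{gv}}$, and
\[
 1\ge\gamma_1\ge\dots\ge\gamma_r>\tfrac34>\gamma_{r+1}\ge\dots\ge
 \gamma_{n_{gv}}>\tfrac14>\gamma_{n_{gv}+1}\ge\dots\ge\gamma_n\ge0 .
\]
\end{theorem}

\begin{proof}
By \eqref{rho}, the kernel
\[
 K(\tau)=\frac1{\pi N}\Bigl|\sum_{l=1}^{N-1}\sin(l\omega)\,
 \mathrm e^{\mathrm il\tau}\Bigr|^2
 =\frac1{2\pi}\Bigl(1+2\sum_{j=1}^d\rho_j\cos j\tau\Bigr)
\]
is an even probability density on $[-\pi,\pi]$. Comparing Fourier
coefficients gives
$\gamma_i=\int_{-\pi}^{\pi}g(\theta_i+\tau)K(\tau)\,d\tau\in[0,1]$. As $K$ is
even,
\[
 \gamma_i-g(\theta_i)=\int_{-\pi}^{\pi}
 \Bigl[\frac{g(\theta_i+\tau)+g(\theta_i-\tau)}2-g(\theta_i)\Bigr]K(\tau)\,d\tau .
\]
The bracket has modulus at most $1$. It vanishes for $|\tau|<\Delta_{\min}$,
even if $\theta_i$ is a jump, because $g$ takes the mean of its one-sided
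limits there. Since $|\tau|\le\pi|\sin(\tau/2)|$ on $[-\pi,\pi]$, its modulus
is therefore at most $(\pi/\Delta_{\min})^4\sin^4(\tau/2)$. From
$\rho_1=\cos\omega$ and $\rho_2=\cos2\omega+\frac2N\sin^2\omega$ we get
\[
 \int_{-\pi}^{\pi}\sin^4\frac\tau2\,K(\tau)\,d\tau
 =\frac{3-4\rho_1+\rho_2}8
 =\sin^4\frac\omega2+\frac{\sin^2\omega}{4N}
 \le\frac{\pi^2}{4N^3}\Bigl(\frac{\pi^2}{4N}+1\Bigr)\le\frac{\pi^2}{2N^3},
\]
where we used $N\ge3$. This proves the first bound in \eqref{acc}.

The matrix $[A^T,B^T]^TX$ has orthonormal columns, so $X^{-1}$ has the same
singular values as $[A^T,B^T]^T$. Thus $\|X\|\|X^{-1}\|=\kappa$, and the
second bound follows. Finally, \eqref{deg} makes the first bound smaller than
$\frac14$, which gives the remaining assertions.
\end{proof}

\begin{remark}
In \cite{JZ}, $\Delta_{\min}$ is defined through the nearest $c_i$ on either
side of $c_{\min}$ and $c_{\max}$. This presupposes that each of $[0,\beta)$,
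$(\beta,\alpha)$ and $(\alpha,\pi]$ contains some $\theta_i$, and it gives
the least distance between $\{\alpha,\beta\}$ and the other $\theta_i$. Our
definition then gives the same number. Indeed, for a point of $[0,\pi]$ one
of $\alpha,\beta$ is a nearest jump, and the spacings $\alpha-\beta$,
$2\beta$ and $2\pi-2\alpha$ of the jumps exceed that number.
\end{remark}

\section{A convergence analysis}\label{sec:conv}

Let $X^{(0)}\in\mathbb R^{n\times p}$ with $p<n$. At iteration $k\ge0$ the
solver applies \eqref{ritz} to the subspace
$\mathcal X^{(k)}=\range(P^kX^{(0)})$, and the superscript $(k)$ marks the
resulting Ritz approximations. Partition
\[
 X=[X_p,X_{p,\perp}],\qquad \Gamma=\diag(\Gamma_p,\Gamma_p'),
\]
where $X_p$ and $\Gamma_p$ have $p$ columns. The distance between
$\mathcal X^{(k)}$ and $\range(X_p)$ is
$\epsilon^{(k)}=\|X_{p,\perp}^TH\hat X^{(k)}\|$.

We label the Ritz approximations so that
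$\hat c_1^{(k)},\dots,\hat c_p^{(k)}$ are in the same order as
$c_1,\dots,c_p$; that is, the $j$th largest members of the two lists have
the same index. The $\hat s_i^{(k)}$ are then in the same order as the $s_i$.
The results below cover all $i\le p$. If $p\ge n_{gv}$ and \eqref{deg} holds,
these indices include all the desired components.

\begin{theorem}\label{thm:val}
Assume that $\gamma_p>\gamma_{p+1}$ and that $X_p^THX^{(0)}$ is nonsingular.
Define
\[
 E^{(k)}=(\Gamma_p')^kX_{p,\perp}^THX^{(0)}(X_p^THX^{(0)})^{-1}\Gamma_p^{-k},
 \qquad M^{(k)}=I+(E^{(k)})^TE^{(k)} .
\]
Then $\dim\mathcal X^{(k)}=p$, and for some orthogonal $W^{(k)}$,
\begin{gather}
 \hat X^{(k)}=(X_p+X_{p,\perp}E^{(k)})(M^{(k)})^{-1/2}W^{(k)},\label{rep}\\
 \epsilon^{(k)}=\frac{\|E^{(k)}\|}{\sqrt{1+\|E^{(k)}\|^2}}
 \le\|E^{(k)}\|\le\Bigl(\frac{\gamma_{p+1}}{\gamma_p}\Bigr)^k\|E^{(0)}\|.
 \label{dist}
\end{gather}
Moreover, for $i=1,\dots,p$,
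\begin{equation}\label{val}
 \bigl|(\hat c_i^{(k)})^2-c_i^2\bigr|\le(\epsilon^{(k)})^2,\qquad
 \chi\bigl((\hat\sigma_i^{(k)})^2,\sigma_i^2\bigr)\le\sqrt2\,(\epsilon^{(k)})^2 .
\end{equation}
\end{theorem}

\begin{proof}
We omit the superscript $(k)$. The range of $G=X^{-1}\hat X$ is that of
$\Gamma^kX^THX^{(0)}$. The top block $\Gamma_p^kX_p^THX^{(0)}$ of the latter
matrix is nonsingular, since $\gamma_p>\gamma_{p+1}\ge0$. Multiplying on the
right by its inverse shows that $\dim\mathcal X=p$ and
\begin{equation}\label{graph}
 \begin{bmatrix}I\\E\end{bmatrix}=GL
\end{equation}
for a nonsingular $L\in\mathbb R^{p\times p}$. As $G^TG=I$, we have $L^TL=M$.
Hence $W=M^{1/2}L^{-1}$ is orthogonal, and \eqref{graph} becomes \eqref{rep}.
The top block of $G$ is $L^{-1}$ and its bottom block has norm $\epsilon$, so
\[
 1-\epsilon^2=\sv_p(L^{-1})^2=\|L\|^{-2}=(1+\|E\|^2)^{-1}.
\]
Together with $E=(\Gamma_p')^kE^{(0)}\Gamma_p^{-k}$, this proves \eqref{dist}.

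Next, \eqref{graph} gives
\[
 [\,I\ \ 0\,]\,(CG)\,L=\diag(c_1,\dots,c_p),\qquad
 [\,I\ \ 0\,]\,(DG)\,L=\diag(s_1,\dots,s_p).
\]
By \eqref{G}, the singular values of $CG$ and $DG$ are the $\hat c_i$ and the
$\hat s_i$. So \eqref{prod} yields $c_i\le\|L\|\hat c_i$ and
$s_i\le\|L\|\hat s_i$, that is,
\begin{equation}\label{lower}
 \hat c_i^2\ge(1-\epsilon^2)c_i^2,\qquad \hat s_i^2\ge(1-\epsilon^2)s_i^2 .
\end{equation}
Lemma~\ref{lem} now gives \eqref{val}.
\end{proof}

Since $\epsilon^{(k)}<1$, \eqref{lower} also shows that $\hat u_i^{(k)}$ is
defined whenever $u_i$ is, and likewise for $\hat v_i^{(k)}$. We turn to the
Ritz vectors.

\begin{theorem}\label{thm:vec}
Under the assumptions of Theorem~\ref{thm:val}, let $\Pi^{(k)}$ be the
orthogonal projector onto $H^{1/2}\mathcal X^{(k)}$, and put
\[
 \beta^{(k)}=\bigl\|\Pi^{(k)}H^{-1/2}A^TAH^{-1/2}(I-\Pi^{(k)})\bigr\|,\qquad
 \delta_i^{(k)}=\min_{j\le p,\ j\ne i}\bigl|c_i^2-(\hat c_j^{(k)})^2\bigr|,
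\]
with $\min\emptyset=\infty$. For $i=1,\dots,p$, the angle
$\phi_i^{(k)}=\angle(\hat x_i^{(k)},x_i)_H$ satisfies
\begin{align}
 \sin\phi_i^{(k)}&\le\sqrt{1+\frac{(\beta^{(k)})^2}{(\delta_i^{(k)})^2}}\,
   \Bigl(\frac{\gamma_{p+1}}{\gamma_i}\Bigr)^k\|E^{(0)}\|
   &&\text{if }\delta_i^{(k)}>0,\label{x}\\
 \sin\angle(\hat u_i^{(k)},u_i)&\le\frac{\|C\|}{\hat c_i^{(k)}}\sin\phi_i^{(k)}
   &&\text{if }c_i>0,\label{u}\\
 \sin\angle(\hat v_i^{(k)},v_i)&\le\frac{\|D\|}{\hat s_i^{(k)}}\sin\phi_i^{(k)}
   &&\text{if }s_i>0,\label{v}\\
 \chi\bigl((\hat\sigma_i^{(k)})^2,\sigma_i^2\bigr)&\le\sqrt2\,\sin^2\phi_i^{(k)}.
   \label{val2}
\end{align}
\end{theorem}

\begin{proof}
We again omit $(k)$, except on $\beta^{(k)}$. Note that $\cos\phi_i=g_{ii}$.
Let
\[
 R=C^2G-G\hat C^2=(I-GG^T)C^2G .
\]
Conjugation by the orthogonal matrix $H^{1/2}X$ turns $\Pi$ into $GG^T$ and
$H^{-1/2}A^TAH^{-1/2}$ into $C^2$, so $\|R\|=\beta^{(k)}$.

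Column $i$ of \eqref{graph} is a vector $e_i+f\in\range(G)$ with
$\|f\|=\|Ee_i\|\le(\gamma_{p+1}/\gamma_i)^k\|E^{(0)}\|$. Thus $e_i$ is within
$\|f\|$ of $\range(G)$. Also $R^TG=0$, so
$(c_i^2I-\hat C^2)G^Te_i=R^Te_i=-R^Tf$. These two facts give, respectively,
\[
 1-\sum_{j=1}^pg_{ij}^2\le\|f\|^2,\qquad
 \sum_{j\ne i}g_{ij}^2\le\frac{(\beta^{(k)})^2}{\delta_i^2}\|f\|^2 .
\]
Their sum is a bound for $1-g_{ii}^2=\sin^2\phi_i$, which proves \eqref{x}.

In the expansion $A\hat x_i=\sum_{j=1}^ng_{ji}Ax_j$, the vectors $Ax_j$ are
mutually orthogonal and have lengths $c_j$. The $i$th term alone gives
$\hat c_i^2\ge c_i^2\cos^2\phi_i$. If $c_i>0$, the other terms form the
component of $\hat c_i\hat u_i$ orthogonal to $u_i$, so
\[
 \hat c_i^2\sin^2\angle(\hat u_i,u_i)=\sum_{j\ne i}c_j^2g_{ji}^2
 \le\|C\|^2\sin^2\phi_i .
\]
This is \eqref{u}. The same argument for $B$ gives
$\hat s_i^2\ge s_i^2\cos^2\phi_i$ and \eqref{v}. Finally, Lemma~\ref{lem}
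with $t=\sin^2\phi_i$ gives \eqref{val2}.
\end{proof}

\begin{remark}
These results contain \cite[Theorems 4.1 and 4.2]{JZ}, where $\|C\|$ and
$\|D\|$ are written $\|\Sigma_A\|$ and $\|\Sigma_B\|$. The chordal bounds
there are $6(\epsilon^{(k)})^2+2(\epsilon^{(k)})^4$ and
$2\sin^2\phi_i^{(k)}$. The second theorem in \cite{JZ} assumes that the
desired $\sigma_i$ are simple. This is needed only to conclude that the
vectors converge. Indeed, $\beta^{(k)}\le1$, and \eqref{val} gives
\[
 \delta_i^{(k)}\ge\min_{j\le p,\ j\ne i}|c_i^2-c_j^2|-(\epsilon^{(k)})^2 .
\]
So for a simple desired $\sigma_i$ with $i\le p$, the errors of the three
Ritz vectors are $O((\gamma_{p+1}/\gamma_i)^k)$, and that of the Ritz value
is $O((\gamma_{p+1}/\gamma_i)^{2k})$.
\end{remark}

\begin{remark}
The constant $\sqrt2$ in \eqref{val} and \eqref{val2} cannot be reduced. Take
$A=\diag(c,1)$ and $B=\diag(s,0)$ with $c^2+s^2=1$, an interval with
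$c_{\min}<c<c_{\max}$, and $d$ as in \eqref{deg}. For $p=1$, $k=0$ and
$X^{(0)}=[1,1]^T$, we have $\epsilon^2=\sin^2\phi_1=\frac12$ and
$\hat c_1^2=(1+c^2)/2$. As $c\to0$, the chordal distance \eqref{chi} tends to
$1/\sqrt2=\sqrt2\,\epsilon^2$.
\end{remark}

\section{Conclusions}\label{sec:end}

The convergence theorems for the CJ-FEAST GSVDsolver follow from the
relations \eqref{G} and \eqref{graph}. Because $A$ and $B$ enter
symmetrically, it suffices to bound $\hat c_i$ and $\hat s_i$ from below.
One scalar lemma then yields both chordal estimates with the optimal
constant. The CJ series enters the proofs of Theorems~\ref{thm:val} and
\ref{thm:vec} only through the form $P=X\Gamma X^{-1}$ with
$\gamma_1\ge\dots\ge\gamma_n\ge0$, so they apply to any polynomial or
rational filter with this property.

\end{document}
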